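# NEWTON'S METHOD WITH RANDOM STEP LENGTHS HAS A GLOBAL LINEAR RATE OF CONVERGENCE ON CONVEX POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

We study the classical logarithmic barrier method, with unmodified Newton directions, for programs whose objective and $m$ constraints are convex polynomials on $\mathbf R^n$ of fixed degree. Each step length is the Armijo step divided by a random number. Suppose that the initial barrier function is bounded below and has a nonsingular Hessian at the starting point. We show that the method then converges linearly, and that with high probability it uses polynomially many Newton steps in $n+m$ per bit of accuracy, apart from a term depending on the starting point. The rate does not depend on the coefficients, and no self-concordance or nondegeneracy of the solution is needed. For $m=0$ this is a global linear rate for the damped Newton method. Without the random factor, the number of steps can be exponential in the input length, even for a separable polynomial in two variables.

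*Key words.* Newton's method, convex polynomials, barrier function, global rate of convergence, random step lengths.

**1. Introduction.** Monteiro and Adler [18] proved that Newton steps along the central path reduce the duality gap of a linearly constrained separable convex program at the rate $1-\delta/\sqrt n$, provided that the third derivative of each term is controlled by its second derivative. They noted that the method makes sense for general convex objectives and constraints, and asked whether its strong convergence property extends to a larger class of functions.

Later extensions weakened their hypothesis but kept its form. The relative Lipschitz condition [10], self-concordance and compatibility [20], [5], and Hessian stability [13] all bound the relative change of the Hessian over a step. Such a bound holds for a cubic on its region of convexity [24], but it fails for convex quartics. For instance, $(x-1)^4$ is outside the class of [18], and the self-concordance constant of $(x-1)^4/\mu-\log x$ is unbounded as $\mu\to0$. Without a bound of this kind, Newton's method with a line search can converge to a nonstationary point, even for convex functions [17], [11].

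Convex polynomials have therefore been treated by other methods. Slot, Steurer and Wiedmer [23] minimize them over polyhedra in polynomial time with the ellipsoid method. Special classes of quartics are handled by tensor, regularized or gradient steps in [3], [19] and [6]. Cubic regularization [21] obtains global guarantees by changing the direction. We know of no earlier rate for the Newton direction itself that holds for all convex polynomials, even without constraints.

This paper proves such a rate. Let the objective and the $m$ constraints be convex polynomials on $\mathbf R^n$ of degree at most $d$. We divide the Armijo step by a random number with an arcsine distribution, and change nothing else. Assume that the initial barrier function has a finite gap $G$ and a nonsingular Hessian at the starting point. Theorem 5.4 shows that, with probability at least $1-\eta$, the barrier parameter is halved $K$ times within

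$$(n+m+1)^{O_d(1)}\bigl(K+G+\log\log\sigma+\log(1/\eta)\bigr)$$

Newton steps, for all $K$ simultaneously. Here $\sigma$ measures how nearly singular the initial Hessian is. The exponent is large, so we do not recover the factor $1-\delta/\sqrt n$. Two examples show that some change of method is needed. The algorithm of [18] cannot converge linearly on a certain separable quartic, and our algorithm without its random factor can take exponentially many steps.

The proof does not try to keep the Hessian stable. It uses a potential that is subharmonic on every complex line. A random step can hardly lower such a potential on average, and we show that convexity forces it to rise whenever the line search stalls. The potential is built from the orbit minimization of Kempf and Ness [14], known in optimization as capacity [4]. Its subharmonicity is an instance of the minimum principle of Kiselman [15] and Loeb [16]. Arcsine step lengths were used by Kalousek [12] and by Altschuler and Parrilo [2] to accelerate gradient descent. We use the same equilibrium property in the opposite direction, to keep polynomials from becoming small.

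Section 2 sets up the problem and §3 states the algorithm. Section 4 develops the properties of capacity, which §5 uses to prove convergence. Section 6 treats initialization, §7 gives the two examples, and §8 contains remarks.

**2. Problem description and background.** We consider the problem

$$(P)\qquad \min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m,$$

where $f_0,\dots,f_m$ are polynomials of degree at most $d$, with $d\ge2$, that are convex on $\mathbf R^n$. The case $m=0$ is allowed. Our method is affine invariant, so linear equations are handled by restricting to their solution set. Let $f^*$ be the optimal value, let $s_i=-f_i$, and put

$$\Omega=\{x: s_i(x)>0,\ i=1,\dots,m\},\qquad F_\mu(x)=\frac{f_0(x)}{\mu}-\sum_{i=1}^m\log s_i(x).$$

ASSUMPTION 2.1. A point $x^0\in\Omega$ and a number $\mu_0>0$ are given such that

(a) $\nabla^2F_{\mu_0}(x^0)$ is positive definite;

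(b) $G=F_{\mu_0}(x^0)-\inf_\Omega F_{\mu_0}$ is finite.

Let $N=n+m+1$. We write $X\lesssim Y$ if $X\le N^CY$ for a constant $C$ that depends only on $d$. The Euclidean norm is $|\cdot|$. We use the inequalities of Markov and Chebyshev: a polynomial $\varphi$ of degree at most $k$ with $|\varphi|\le1$ on $[0,1]$ satisfies

$$|\varphi'|\le2k^2\ \text{ on }[0,1],\qquad |\varphi(s)|\le(6|s|)^k\ \text{ for real }s\text{ with }|s|\ge1. \tag{2.1}$$

Let $D_i(x;h)=f_i(x+h)-f_i(x)-\nabla f_i(x)^Th$. For positive weights $y=(y_0,\dots,y_m)$, define the *local model*

$$v_{x,y}(h)=\sum_{i=0}^m y_iD_i(x;h)+\frac12\sum_{i=1}^m\bigl(y_i\nabla f_i(x)^Th\bigr)^2 .$$

This is a convex polynomial in $h$ of degree at most $d$, with no constant or linear term. Its coefficients are polynomials in $x$ of degree at most $2d-2$. Let $H(x,y)$ be its Hessian at $h=0$. Whether $H(x,y)$ is positive definite does not depend on $y$. For the weights

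$$y(x,\mu)=\bigl(1/\mu,\,1/s_1(x),\dots,1/s_m(x)\bigr)$$

we have $H(x,y)=\nabla^2F_\mu(x)$. With $y^0=y(x^0,\mu_0)$, we define

$$\sigma=\max\bigl\{3,\ \max\{v_{x^0,y^0}(h): h^TH(x^0,y^0)h\le1\}\bigr\}.$$

For the rest of this section fix $x\in\Omega$ and $y=y(x,\mu)$, and abbreviate $v=v_{x,y}$ and $H=H(x,y)$. Given $h$, put

$$D=\sum_{i=0}^my_iD_i(x;h),\qquad g_i=y_i\nabla f_i(x)^Th,\qquad r_i=g_i+y_iD_i(x;h)\quad(1\le i\le m).$$

Then $s_i(x+h)=(1-r_i)s_i(x)$. With $\omega(r)=-r-\log(1-r)\ge0$, every $x+h\in\Omega$ satisfies

$$F_\mu(x+h)-F_\mu(x)-\nabla F_\mu(x)^Th=D+\sum_{i=1}^m\omega(r_i). \tag{2.2}$$

LEMMA 2.2. (a) *$h^THh\le4d^4v(h)$ for all $h$.*

(b) *If $v(h)\le1/32$, then $x+h\in\Omega$ and the quantity* (2.2) *is at most $4v(h)$.*

PROOF. The polynomial $t\mapsto v(th)$ lies between $0$ and $v(h)$ on $[0,1]$, so (a) follows by applying (2.1) twice. (A sharper constant is given in [1].) In (b) we have $|r_i|\le1/4+1/32$. Hence $\sum\omega(r_i)\le\sum r_i^2\le2\sum g_i^2+2D^2$, and the bound follows. ∎

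When $H$ is positive definite, the Newton direction and decrement are

$$\Delta=-H^{-1}\nabla F_\mu(x),\qquad \lambda=(\Delta^TH\Delta)^{1/2}.$$

LEMMA 2.3. *If $\lambda\le1/(8d^2)$, then*

$$f_0(x)-f^*\le(2m+1)\mu,\qquad F_{\mu/2}(x)-\inf F_{\mu/2}\le4m+1 .$$

PROOF. Let $x+h\in\Omega$. By Lemma 2.2(a),

$$|\nabla F_\mu(x)^Th|\le\tfrac14\sqrt{v(h)}\le\tfrac14(1+2D+\|r\|_1).$$

Since $r_i<1$, we have $-\sum r_i\ge\|r\|_1-2m$. Therefore

$$\frac{f_0(x+h)-f_0(x)}{\mu}=\nabla F_\mu(x)^Th+D-\sum r_i\ge\tfrac34\|r\|_1-2m-\tfrac14 .$$

The first claim follows because $\Omega$ is dense in the feasible set. For the second, double this inequality and add $-\sum\log(1-r_i)\ge-\|r\|_1$. ∎

**3. The algorithm.** The method has one parameter, $\kappa\ge256$. The *arcsine distribution* on $[1,\kappa]$ is the law of

$$\beta=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\phi,\qquad \phi\text{ uniform on }[0,2\pi].$$

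ALGORITHM 3.1.

*Step 0.* Set $x:=x^0$ and $\mu:=\mu_0$.

*Step 1.* Compute $\Delta$ and $\lambda$ for $F_\mu$ at $x$. If $\lambda\le1/(8d^2)$, *accept* $x$, set $\mu:=\mu/2$, and repeat Step 1.

*Step 2.* Let $\tau$ be the largest of $1,\frac12,\frac14,\dots$ such that $x+\tau\Delta\in\Omega$ and

$$F_\mu(x+\tau\Delta)\le F_\mu(x)-\tau\lambda^2/2.$$

*Step 3.* Draw an independent arcsine variable $\beta$. Set $t:=\tau/\beta$ and $x:=x+t\Delta$, and go to Step 1.

We call Steps 2 and 3 a *Newton step*, and write $x^k$ for the point after $k$ of them. By Lemma 2.3, the $K$th accepted point is within $(2m+1)2^{1-K}\mu_0$ of the optimal value. For the problem studied in [18], $\Delta$ is the primal direction used there, with the matrix $X^{-1}Z$ replaced by $\mu X^{-2}$.

For fixed $y$, the function $\det H(x+t\Delta,y)$ is a nonzero polynomial in $t$. So, with probability one, every Hessian met by the algorithm is positive definite. We assume this from now on.

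LEMMA 3.2. *Let $\Pi$ be the decrease of $F_\mu$ in a Newton step. Then $\Pi\ge\tau\lambda^2/(2\kappa)$, and each $\log s_i$ changes by at most $17d^2\Pi$.*

PROOF. Convexity gives $\Pi\ge t\lambda^2/2$, and $t\ge\tau/\kappa$. For $h=t\Delta$, the quantity (2.2) equals $t\lambda^2-\Pi\le\Pi$. Also $|g_i|\le t\lambda\le8d^2t\lambda^2\le16d^2\Pi$. Now use $-\log(1-r_i)=g_i+y_iD_i+\omega(r_i)$. ∎

The next lemma explains the choice of distribution.

LEMMA 3.3. *Let $\vartheta=\kappa^{-1/2}$. There is an absolute constant $c_0>0$ such that*

$$\mathbf E\,|1-z/\beta|^{-\vartheta}\le\exp(c_0\vartheta^2)\qquad\text{for all }z\in\mathbf C .$$

PROOF. If $|z|\ge2\kappa$, then $|1-z/\beta|\ge1$. So let $|z|<2\kappa$ and $Y=\log|1-z/\beta|$. For a suitable $\zeta\ne0$,

$$\beta-z=\tfrac{\kappa-1}{4}\,e^{-i\phi}(e^{i\phi}-\zeta)(e^{i\phi}-\zeta^{-1}).$$

Hence $\mathbf E\log|\beta-z|=\log\frac{\kappa-1}4+\bigl|\log|\zeta|\bigr|$. For $z=0$ we may take $|\zeta|=(1+\vartheta)/(1-\vartheta)$. It follows that $\mathbf EY\ge-3\vartheta$.

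The variables $|\beta-z|/\kappa$ and $\beta/\kappa$ are at most $3$, and each is below $\epsilon$ with probability $O(\sqrt\epsilon)$. By the Cauchy–Schwarz inequality, $\mathbf Ee^{|Y|/8}$ is therefore bounded by an absolute constant. Since $\vartheta\le1/16$, we conclude by taking expectations in $e^{-\vartheta Y}\le1-\vartheta Y+\vartheta^2Y^2e^{|Y|/16}$. ∎

**4. The capacity of the local model.** Let $\mathcal P$ be the space of complex polynomials $w(h)=\sum c_\alpha h^\alpha$ in $n$ variables with $2\le|\alpha|\le d$. For any polynomial put

$$\|w\|^2=\sum_\alpha\alpha!\,|c_\alpha|^2 .$$

This is the mean of $|w|^2$ under the standard complex Gaussian measure. Thus $\|w\circ U\|=\|w\|$ for unitary $U$, where $(w\circ U)(h)=w(Uh)$. For real polynomials of degree at most $d$, this norm and the maximum modulus on the real unit ball agree up to factors $\lesssim1$. Indeed, there are $\lesssim1$ coefficients, and each is determined by a restriction to at most $d$ coordinates.

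For $w\in\mathcal P$ and $S\in GL_n(\mathbf C)$, define

$$J(w,S)=\|w\circ S\|^2-2\log|\det S|,\qquad c(w)=\inf_SJ(w,S).$$

We call $c(w)$ the *capacity* of $w$. It satisfies $c(w\circ S)=c(w)+2\log|\det S|$. We call $w$ *balanced* if its directional derivatives satisfy $\|\partial_ew\|=|e|$ for all $e\in\mathbf C^n$.

The first lemma is a quantitative form of the Kempf–Ness criterion [14].

LEMMA 4.1. *Suppose that $\hat w=w\circ S_0$ is balanced. Then $\|\hat w\|^2\le n/2$ and $c(w)=J(w,S_0)$. For every $S$ there is a unitary $U$ with*

$$\|w\circ S-\hat w\circ U\|^2\le J(w,S)-c(w). \tag{4.1}$$

*If $S_0=I$ and $S$ is positive definite, we may take $U=I$.*

PROOF. We may assume $S_0=I$. Write $S=\exp(B)U$ with $B$ Hermitian, and choose unitary coordinates in which $B=\operatorname{diag}(b)$. Balance gives $\sum_\alpha\alpha!|c_\alpha|^2\alpha_i=1$ for each $i$. Summing over $i$ shows $\|w\|^2\le n/2$. Moreover,

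$$J(w,S)-\|w\|^2=\sum\alpha!|c_\alpha|^2\bigl(e^{2\alpha\cdot b}-1-2\alpha\cdot b\bigr)\ge\sum\alpha!|c_\alpha|^2\bigl(e^{\alpha\cdot b}-1\bigr)^2 .$$

The last sum is $\|w\circ S-w\circ U\|^2$. ∎

The same diagonal form shows that $s\mapsto J(w,\exp(sB))$ is convex for every $w$ and every Hermitian $B$.

LEMMA 4.2. *Let $w\in\mathcal P$ be real and convex, with $\nabla^2w(0)$ positive definite.*

(a) *There is a real symmetric $B$ such that $w\circ\exp(B)$ is balanced.*

(b) *If $w$ is balanced, then $w(h)\gtrsim|h|$ for real $h$ with $|h|\ge1$.*

PROOF. (a) The quadratic part of $w$ makes $J(w,\cdot)$ coercive on $GL_n(\mathbf R)$. So there is a real minimizer, which we may take to be $\exp(B)$. Let $\hat w=w\circ\exp(B)$. Differentiating $J(\hat w,\exp(see^T))$ at $s=0$ gives $\|\partial_e\hat w\|=1$ for every real unit vector $e$. Since $\hat w$ is real, the same holds for complex unit vectors.

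(b) Let $e$ be a real unit vector. Since $\|\partial_ew\|=1$, some $h$ in the real unit ball has $|\partial_ew(h)|\gtrsim1$. Convexity gives $w(se)\ge s\,\partial_ew(h)-\nabla w(h)^Th$, where $|\nabla w(h)|\lesssim1$. Hence $w(se)\ge1$ for some real $s$ with $1\le|s|\lesssim1$. By (2.1), $w(e)\gtrsim1$, and convexity completes the proof. ∎

We need two classical results.

*Matrix Fejér–Riesz theorem* [22, Chapter 6]. A matrix trigonometric polynomial that is positive definite on the unit circle equals $S(z)S(z)^*$ there, where $S$ is a matrix polynomial invertible on the closed disc. A matrix polynomial that is positive semidefinite on $\mathbf R$ equals $V(t)^*V(t)$ there, for some matrix polynomial $V$.

*Riesz representation* [9, Chapters 3 and 4]. If $u$ is subharmonic on $\mathbf C$, $u(0)$ is finite, and $u(z)\le M\log^+|z|+O(1)$, then

$$u(z)=u(0)+\int\log|1-z/\zeta|\,d\nu(\zeta) \tag{4.2}$$

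for a positive measure $\nu$ of mass at most $M$, called the Riesz measure. The mean of $u-u(0)$ on the circle $|z|=r$ is $\int\log^+(r/|\zeta|)\,d\nu(\zeta)$.

LEMMA 4.3. *Let $w_z\in\mathcal P$ depend polynomially on $z\in\mathbf C$, with degree at most $2d$, and let $c(w_0)$ be finite.*

(a) *Suppose that a number $\Gamma$ exceeds the mean of $c(w_z)$ on a circle. Then there is a matrix polynomial $S(z)$, invertible on the closed disc, such that $J(w_z,S(z))$ has mean less than $\Gamma$ on that circle.*

(b) *The function $c(w_z)$ is subharmonic and has the form* (4.2) *with $\nu(\mathbf C)\le2nd$.*

PROOF. (a) The function $J(w,S)$ depends on $S$ only through $\Sigma=SS^*$, and it is continuous. So $c(w_z)$ is upper semicontinuous, and it has a continuous strict majorant on the circle with mean less than $\Gamma$. By compactness, some step function $\Sigma(z)$ with positive definite values gives $J$ a mean less than $\Gamma$. The Fejér means of $\Sigma$ converge almost everywhere and stay in a compact set of positive definite matrices. By bounded convergence, one of them also gives a mean less than $\Gamma$. Now factor it.

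(b) In (a), $\|w_z\circ S(z)\|^2$ is subharmonic and $\log|\det S(z)|$ is harmonic. Hence the capacity at the center of the circle is less than $\Gamma$, which proves subharmonicity. Taking $S=|z|^{-d}I$ for $|z|\ge1$ gives $c(w_z)\le2nd\log^+|z|+O(1)$. ∎

We now describe the local model in balanced coordinates. Fix $x$ and $y$ with $H(x,y)$ positive definite, and a level $p\in(0,1]$. Choose a real $S_0$ such that $w_0=p^{-1}v_{x,y}\circ S_0$ is balanced. Put

$$L_i(h)=p^{-1}y_iD_i(x;S_0h),\qquad L=\sum_{i=0}^mL_i .$$

Let $A(\xi)$ be the $m\times n$ matrix with rows $p^{-1/2}y_i\nabla f_i(x+S_0\xi)^TS_0$. Then

$$A_i(\xi)=A_i(0)+\sqrt p\,\nabla L_i(\xi)^T, \tag{4.3}$$

$$p^{-1}v_{x+S_0\xi,\,y}(S_0h)=L(\xi+h)-L(\xi)-\nabla L(\xi)^Th+\frac12\sum_{i=1}^m(A_i(\xi)h)^2. \tag{4.4}$$

On $\mathbf R^n$ we have $0\le L_i\le w_0$ and $|A(0)h|^2\le2w_0(h)$. Since $\|w_0\|^2\le n/2$, *all coefficients of $L_i$, of $A$, and of the polynomial* (4.4) *in $(\xi,h)$ have modulus $\lesssim1$.*

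The next proposition is the central step. If the Hessian badly underestimates the model in some direction, then the Riesz measure in that direction has substantial mass nearby.

PROPOSITION 4.4. *There are numbers $\theta\gtrsim1$ and $\gamma\gtrsim1$, depending only on $N$ and $d$, with the following property. Let $H(x,y)$ be positive definite, and let $h_0\in\mathbf R^n$ and $p\in(0,1]$ satisfy*

$$v_{x,y}(h_0)=p,\qquad h_0^TH(x,y)h_0\le\theta p .$$

*Then the Riesz measure of $z\mapsto c(p^{-1}v_{x+zh_0,\,y})$ gives mass at least $\gamma$ to the disc $|z|\le1$.*

PROOF. Put $u=S_0^{-1}h_0$, and let $w_z$ be the polynomial (4.4) with $\xi=zu$. The function in the statement differs from $c(w_z)$ by a constant. Since $w_0(u)=1$, Lemma 4.2(b) gives $|u|\lesssim1$. Consequently

$$|J(w_z,S)-J(w_{z'},S)|\lesssim|z-z'|\qquad(|z|,|z'|\le1,\ \|S\|\le2). \tag{4.5}$$

For real $t$, write

$$H_t=\nabla^2w_t(0)=\nabla^2L(tu)+A(tu)^TA(tu).$$

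The implied constants in (4.5) and in parts (i) and (ii) below do not depend on $\theta$, which is chosen in part (iii).

(i) *A consequence of convexity.* Factor $H_t=V(t)^*V(t)$. Taking traces shows that $V$ has degree less than $d$ and coefficients of norm $\lesssim1$. Put

$$b(t)=V(t)u=\sum_{k=0}^{d-1}b_kt^k,\qquad \bar b(t)=\max_k|b_k|t^k\quad(0\le t\le1).$$

Then $|b(t)|^2=u^TH_tu$ and $|b_0|^2\le\theta$. Also $1=L(u)+\frac12|A(0)u|^2\le\max_{[0,1]}|b|^2$. Hence

$$t^{d-1}/d\le\bar b(t)\lesssim1. \tag{4.6}$$

The polynomial $Q(\xi)=u^T\nabla^2L(\xi)u$ is nonnegative on $\mathbf R^n$. On the ball of radius $|u|+1$, both $Q$ and $\|\nabla^2Q\|$ are bounded by some $C\lesssim1$. For $|\xi|\le|u|$ and $0\le s\le1$, Taylor's formula gives $0\le Q(\xi)-s|\nabla Q(\xi)|+Cs^2$. This yields Glaeser's inequality [8], $|\nabla Q(\xi)|\le2\sqrt{CQ(\xi)}$.

By the symmetry of third derivatives, the derivative of $\nabla^2L(tu)u$ with respect to $t$ is $\nabla Q(tu)$. Since $Q(tu)\le|b(t)|^2$, this derivative has norm $\lesssim\bar b(t)$. By (4.3), the derivative of $A(tu)u$ has nonnegative entries with sum at most $Q(tu)\lesssim\bar b(t)$. At $t=0$, both $\nabla^2L(tu)u$ and $A(tu)u$ have norm $\lesssim|b_0|$. Integrating, we obtain

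$$|H_tu|\lesssim|b_0|+t\,\bar b(t)\qquad(0\le t\le1).$$

The same bound holds for $V(0)^*b(t)=H_tu-(V(t)-V(0))^*b(t)$. This is a polynomial in $t$ of degree less than $d$, so its coefficients satisfy $|V(0)^*b_k|\,s^k\lesssim|b_0|+s\,\bar b(s)$ for $0<s\le1$. With (4.6), this gives

$$|V(0)^*b_k|\lesssim s\,|b_k|\qquad\text{whenever }|b_k|s^k=\bar b(s)\text{ and }\theta\le s^{2d}. \tag{4.7}$$

(ii) *Balanced coordinates change slowly.* Let $0\le t\le1$ with $H_t$ positive definite, and let $w_t\circ\exp(B)$ be balanced, with $B$ real symmetric. Suppose that $\|B\|>1/(8n)$, and let $B'$ be the positive multiple of $B$ with norm $1/(8n)$. Convexity along $\exp(sB)$ gives $J(w_t,\exp B')\le J(w_t,I)$. By (4.5) and (4.1),

$$\|w_0\circ\exp B'-w_0\|^2\lesssim t.$$

Now let $e$ be a real unit eigenvector of $B'$ with eigenvalue $\pm1/(8n)$. Convexity of $w_0$ and Lemma 4.2(b) give

$$|w_0(\exp(B')e)-w_0(e)|\ge w_0(e)/(16n)\gtrsim1 .$$

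Thus $\|B\|>1/(8n)$ implies $t\gtrsim1$.

We can now fix $\Lambda\lesssim1$, with $\Lambda\ge16(nd)^2$, that exceeds $|u|$ and the implied factors in (4.5) and (4.7), and such that $t\le1/\Lambda$ implies $\|B\|\le1/(8n)$.

(iii) *The balanced model changes.* Define

$$a_0=1/\Lambda,\qquad a_{i+1}=a_i^{3d+2}\quad(0\le i<d),\qquad \theta=a_d^{2d}.$$

The largest index attaining the maximum in $\bar b(s)$ is monotone in $s$ and takes at most $d$ values. So it has the same value $k$ at two consecutive points $a=a_i$ and $a_{i+1}$. Put $\rho=a^{6d}$. For $t\in[a^3,a^2]$ we have $\bar b(t)=|b_k|t^k\ge a^{3d-2}$, and

$$|b_j|t^j\le a\bar b(t)\ \ (j\ne k),\qquad \sqrt\rho\,|u|\le a\bar b(t),\qquad \rho^{-1/2}t^k|V(0)^*b_k|\le a\bar b(t). \tag{4.8}$$

The first inequality follows by comparing the terms at $a_i$ if $j>k$, and at $a_{i+1}$ if $j<k$. The third is (4.7) with $s=a_{i+1}$.

Let $W(t)$ be $V(t)$ stacked above $\sqrt\rho I$, and let $M_t=W(t)^*W(t)=H_t+\rho I$. The matrix

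$$C_t=M_0^{-1/2}W(0)^*W(t)M_t^{-1/2}$$

has norm at most one, so $|\det C_t|$ is at most its least singular value. We test $C_t$ on $M_t^{1/2}u$, using (4.8) and the bounds $\|M_0^{-1/2}V(0)^*\|\le1$ and $\|M_0^{-1/2}\|\le\rho^{-1/2}$. For $t\in[a^3,a^2]$ this gives

$$|\det C_t|\le\frac{|M_0^{-1/2}(V(0)^*b(t)+\rho u)|}{|b(t)|}\le\frac{(d+1)a}{1-da}\le\frac14 .$$

The polynomial $P(t)=\det(W(0)^*W(t))$ has degree at most $nd$ and satisfies

$$P(0)=\det M_0,\qquad |P(t)|^2=|\det C_t|^2\det M_0\det M_t.$$

By Markov's inequality, the maximum of $|P|$ on $[a^3,a^2]$ is at least half its maximum on $[0,a^2]$. Hence $\det M_t\ge4\det M_0$ for some $t\in[a^3,a^2]$. Moving $t$ slightly, we fix $t\le1/\Lambda$ such that $H_t$ is positive definite and $\det M_t\ge3\det M_0$.

Let $\hat w=w_t\circ\exp(B)$ be balanced, and let $\hat H=\exp(B)H_t\exp(B)$ be its Hessian at $0$. Since $\|B\|\le1/(8n)$,

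$$\log\det(\hat H+\rho I)-\log\det(H_0+\rho I)\ge\log3-\tfrac14\ge\tfrac12 .$$

So some ordered eigenvalue of $\hat H$ exceeds the corresponding eigenvalue of $H_0$ by at least $\rho/(2n)$. Unitary substitutions preserve the singular values of the Hessian at $0$, and a quadratic form with Hessian $H$ has norm $\|H\|_F/\sqrt2$. Therefore

$$\|\hat w\circ U-w_0\circ U'\|\ge\delta:=\rho/(3n)\qquad\text{for all unitary }U,U'. \tag{4.9}$$

(iv) *The change forces Riesz mass.* Let $\mathcal M(r)$ be the mean of $c(w_z)-c(w_0)$ on $|z|=r$. Put $\epsilon=\delta^2/(20\Lambda)$ and $\delta'=\epsilon^2\delta^2/20$. We claim that $\mathcal M(1)\ge\delta'$.

Suppose not, and take $S(z)$ from Lemma 4.3(a) with $\Gamma=c(w_0)+\delta'$. Write $q(z)=w_z\circ S(z)=\sum q_jz^j$. For $r\le1$, the mean of $J(w_z,S(z))$ on $|z|=r$ is

$$J(w_0,S(0))+\sum_{j\ge1}\|q_j\|^2r^{2j}<c(w_0)+\delta'. \tag{4.10}$$

Since $t\le1/2$, it follows that $\|q(t)-q(0)\|\le\sqrt{\delta'}$. By (4.1), $q(0)$ is within $\sqrt{\delta'}$ of some $w_0\circ U'$.

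Consider the excess $\mathcal E(z)=J(w_z,S(z))-c(w_z)\ge0$. By (4.10) and the subharmonicity of $c(w_z)$, its integral over the unit disc is at most $\pi\delta'$. On the disc $|z-t|\le\epsilon$ we have

$$c(w_z)\le J(w_z,\exp B)\le c(w_t)+\Lambda\epsilon,$$

while the mean of $J(w_z,S(z))$ over that disc is at least its value at $t$. Hence

$$\mathcal E(t)\le\delta'/\epsilon^2+\Lambda\epsilon=\delta^2/10 .$$

By (4.1), $q(t)$ is within $\delta/\sqrt{10}$ of some $\hat w\circ U$. As $\delta/\sqrt{10}+2\sqrt{\delta'}<\delta$, this contradicts (4.9) and proves the claim.

Finally, (4.5) with $S=I$ gives $\mathcal M(r)\le\Lambda r$. For $r=\delta'/(2\Lambda)$ we obtain

$$\delta'/2\le\mathcal M(1)-\mathcal M(r)\le\nu(\{|\zeta|\le1\})\log(1/r).$$

Since $\delta'\gtrsim1$, the proposition follows. ∎

**5. Convergence results.** The line search may stall at any level $p$, so we combine all levels. Define

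$$U_j(x,y)=c(2^jv_{x,y})-nj\log2,\qquad \Phi(x,y)=\sum_{j\ge0}\frac{U_j(x,y)}{(j+1)(j+2)} .$$

The coefficients in this sum add up to one. The algorithm never evaluates $\Phi$.

LEMMA 5.1. *Let $H=H(x,y)$ be positive definite. Then, uniformly in $j$,*

(a) $\max\{\log\det H,\ U_0-nj\}\le U_j\le U_0$;

(b) $|U_j(x,y')-U_j(x,y)|\lesssim\max_i|\log(y_i'/y_i)|$.

PROOF. (a) Replacing $S$ by $2^{-j/2}S$ shows $U_j\le U_0$. The inequality $c(2^jv)\ge c(v)$ shows $U_j\ge U_0-nj$. Discarding the terms of degree above two cannot increase the capacity. Since $\frac12h^Th$ is balanced, this gives $U_j\ge\log\det H+n/2$.

(b) By symmetry and subdivision, it suffices to bound $U_j(x,y')-U_j(x,y)$ from above when the right side is some $\epsilon\le1$. Then $|v_{x,y'}-v_{x,y}|\le7\epsilon\,v_{x,y}$ on $\mathbf R^n$. If a real $S$ balances $2^jv_{x,y}$, it follows that $\|2^j(v_{x,y'}-v_{x,y})\circ S\|\lesssim\epsilon$. Now evaluate $J(2^jv_{x,y'},S)$. ∎

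Call a Newton step *stalled* if $\tau\lambda^2\le\kappa^{-16d}$. Put $\chi=1$ for a stalled step and $\chi=-1$ otherwise. For a step from $x$, let

$$X=\Phi(x+t\Delta,y)-\Phi(x,y),$$

where the weights $y=y(x,\mu)$ are held fixed. The next theorem describes one step.

THEOREM 5.2. *Let $\gamma'=\gamma/(400d)$ and $\vartheta'=\vartheta/(2nd)$. If $\kappa\ge N^C$ for a sufficiently large $C=C(d)$, then, conditionally on the past, every Newton step satisfies*

$$\mathbf E\exp\bigl(\vartheta'(\chi\gamma'/2-X)\bigr)\le1 .$$

PROOF. Let $\nu_j$ be the Riesz measure of $z\mapsto U_j(x+z\Delta,y)$, and let $\nu=\sum_j\nu_j/((j+1)(j+2))$. By Lemma 4.3, $\nu(\mathbf C)\le2nd$ and

$$X=\int\log|1-t/\zeta|\,d\nu(\zeta)=X'+X'' .$$

Here $X'$ is the integral over $|\zeta|\le\tau/(2\kappa)$, and $X''$ is the rest. The integrand of $X''$ is bounded above. Jensen's inequality for the subprobability measure $\nu/(2nd)$, followed by Lemma 3.3, gives

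$$\mathbf E\exp(-\vartheta'X'')\le\exp(c_0\vartheta^2)\le\exp(\vartheta'\gamma'/2)$$

when $C$ is large. Since $t\ge\tau/\kappa$, the integrand of $X'$ is at least $\log(\tau/(2\kappa|\zeta|))\ge0$. It remains to prove that $X'\ge\gamma'$ for a stalled step.

Write $\tau\lambda^2=2^{-\ell}$, so that $2^\ell\ge\kappa^{16d}$, and put $\varphi(s)=v_{x,y}(s\Delta)$. Since $\lambda>1/(8d^2)$, we have $\tau<1$, so the length $2\tau$ was rejected in Step 2. By Lemma 2.2(b), either $\varphi(2\tau)>1/32$ or $4\varphi(2\tau)>\tau\lambda^2$. In both cases $\varphi(2\tau)\ge2^{-\ell}/4$.

Let $j$ be an integer in $[5\ell/4,\,3\ell/2]$, and put $p=2^{-j}$. Choose $r\in(0,2\tau]$ with $\varphi(r)=p$. When $C$ is large,

$$r^2\lambda^2\le4\tau^2\lambda^2\le256d^4\,2^{-2\ell}\le256d^4\,2^{-\ell/2}p\le\theta p .$$

Proposition 4.4, with $h_0=r\Delta$, gives $\nu_j(\{|\zeta|\le r\})\ge\gamma$.

By (2.1), $(12\tau/r)^d\ge\varphi(2\tau)/p\ge2^{\ell/4}/4$. Hence

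$$\frac{\tau}{2\kappa r}\ge\frac{2^{\ell/(4d)}}{48\kappa}\ge2^{\ell/(8d)} .$$

There are at least $\ell/8$ such integers $j$, and each has a coefficient of at least $1/(4\ell^2)$ in $\Phi$. Therefore

$$X'\ge\frac\ell8\cdot\frac1{4\ell^2}\cdot\gamma\cdot\frac{\ell\log2}{8d}\ge\gamma' .\qquad∎$$

We next bound the total gain in potential. Let $X_i$, $\Pi_i$ and $\chi_i$ refer to the step from $x^i$.

LEMMA 5.3. *Let $K\ge1$ and $T=G+(4m+1)K$. If the first $k$ Newton steps precede the $K$th acceptance, then*

$$\sum_{i<k}\Pi_i\le T,\qquad \sum_{i<k}X_i\lesssim T+\log\log\sigma .$$

PROOF. The first inequality follows from Lemma 2.3. By Lemma 3.2, each $\log s_i$ has total variation at most $T'=17d^2T$ over these steps. The variation of $\log\mu$ is at most $K$. Telescoping and using Lemma 5.1(b), we see that it suffices to prove

$$\Phi(x^k,y^0)-\Phi(x^0,y^0)\lesssim T+\log\log\sigma. \tag{5.1}$$

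A step raises $f_0$ by at most $\mu$ times the change in $\sum\log s_i$. Hence $f_0(x^k)-f_0(x^0)\le\mu_0mT'$. On the segment from $x^0$ to $x^k$, consider the polynomials

$$\psi_0=(f_0-f_0(x^0))/\mu_0,\qquad \psi_i=s_i/s_i(x^0)\quad(1\le i\le m).$$

Convexity gives $\psi_0\le mT'$ and $\psi_i\ge e^{-T'}$ for $i\ge1$. The definition of $G$ gives $\psi_0-\sum_{i\ge1}\log\psi_i\ge-G$. So all these polynomials have modulus at most $e^{G+2mT'}$ on the segment. By Markov's inequality,

$$v_{x^0,y^0}(x^k-x^0)\lesssim R:=e^{2G+4mT'} .$$

Let a real $S_0$ balance $v_{x^0,y^0}$. Lemma 4.2(b) gives $|S_0^{-1}(x^k-x^0)|\lesssim R$. Then (4.4), with $p=1$, gives $\|v_{x^k,y^0}\circ S_0\|\lesssim R^{2d}$. Evaluating $J$ at $R^{-d}S_0$ and using Lemma 5.1(a), we get

$$\Phi(x^k,y^0)-U_0(x^0,y^0)\lesssim1+\log R\lesssim T .$$

It remains to compare $U_0$ and $\Phi$ at $(x^0,y^0)$. There, convexity gives $v(H^{-1/2}h/\sigma)\le1$ for $|h|\le1$. Evaluating $J$ at $H^{-1/2}/\sigma$ shows that $Z=U_0-\log\det H$ satisfies $0\le Z\lesssim\log\sigma$. By Lemma 5.1(a),

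$$U_0-\Phi\le\sum_j\frac{\min(nj,Z)}{(j+1)(j+2)}\le n\log(Z+2)+1\lesssim1+\log\log\sigma .$$

Adding the last two displays proves (5.1). ∎

We can now prove the main result.

THEOREM 5.4. *For each $d$ there is a constant $C(d)$ with the following property. Let $f_0,\dots,f_m$ be convex polynomials on $\mathbf R^n$ of degree at most $d$, let Assumption* 2.1 *hold, and let $\kappa\ge(n+m+1)^{C(d)}$. Let $0<\eta<1$. With probability at least $1-\eta$, for every $K\ge1$, Algorithm* 3.1 *accepts a point $x\in\Omega$ with*

$$f_0(x)-f^*\le(2m+1)\,2^{1-K}\mu_0$$

*after at most*

$$\kappa^{18d}\bigl(K+G+\log\log\sigma+\log(1/\eta)\bigr)$$

*Newton steps.*

PROOF. By Theorem 5.2, the sequence $\exp\bigl(\vartheta'\sum_{i<k}(\chi_i\gamma'/2-X_i)\bigr)$ is a nonnegative supermartingale with initial value one. (We keep it constant if the Newton steps cease.) By the maximal inequality, with probability at least $1-\eta$,

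$$\frac{\gamma'}2\sum_{i<k}\chi_i\le\sum_{i<k}X_i+\frac{\log(1/\eta)}{\vartheta'}\qquad\text{for all }k. \tag{5.2}$$

Suppose that $k$ Newton steps precede the $K$th acceptance, and that $k'$ of them are not stalled. Lemmas 3.2 and 5.3 give $k'\le2\kappa^{16d+1}T$. Since $\sum_{i<k}\chi_i=k-2k'$, inequality (5.2) and Lemma 5.3 give

$$k-4\kappa^{16d+1}T\lesssim T+\log\log\sigma+\sqrt\kappa\,\log(1/\eta).$$

The implied factor does not depend on $\kappa$. For large $C(d)$, both it and $4(4m+1)$ are at most $\kappa$. As $T\le(4m+1)(K+G)$, the stated bound on $k$ follows. In particular, the $K$th acceptance does occur, and Lemma 2.3 gives its accuracy. ∎

When $m=0$, Steps 2 and 3 do not depend on $\mu$. The iterates are then those of the damped Newton method

$$x^{k+1}=x^k-\frac{\tau_k}{\beta_k}\nabla^2f_0(x^k)^{-1}\nabla f_0(x^k).$$

COROLLARY 5.5. *Let $f_0$ be a convex polynomial on $\mathbf R^n$ of degree at most $d$, and let $x^0$ be a nonoptimal point at which its Hessian is nonsingular. Let $\kappa\ge(n+1)^{C(d)}$, and define $\sigma$ using $\mu_0=f_0(x^0)-f^*$. With probability at least $1-\eta$, for all $k$,*

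$$f_0(x^k)-f^*\le\frac{8\log\sigma}{\eta}\;2^{-k/\kappa^{18d}}\bigl(f_0(x^0)-f^*\bigr).$$

PROOF. By Lemma 2.2(a), $f^*$ is finite, and so $G=1$. Put $\ell=\log\log\sigma+\log(1/\eta)$ and $K=\lfloor k\kappa^{-18d}-1-\ell\rfloor$. The values $f_0(x^k)$ do not increase. Hence $f_0(x^k)-f^*\le2^{1-K}\mu_0$, by Theorem 5.4 if $K\ge1$ and trivially otherwise. Finally, $2^\ell\le(\log\sigma)/\eta$. ∎

**6. Initialization of the algorithm.** No centered starting point is needed. The following proposition shows that Assumption 2.1 is mild for bounded problems.

PROPOSITION 6.1. *Suppose that $\Omega$ is nonempty and lies in the ball $|x|\le R$.*

(a) *Assumption* 2.1 *holds for every $\mu_0$ and almost every $x^0\in\Omega$. If the constraints are linear, it holds for every $x^0\in\Omega$.*

(b) *Fix $d$. Let the coefficients, $R$, and a point $x^0\in\Omega$ satisfying Assumption* 2.1(a) *be given as rational numbers. For suitable $\mu_0$ and $\kappa$, with probability at least $1-\eta$, Algorithm* 3.1 *finds a feasible point within $\epsilon$ of the optimal value in a number of Newton steps polynomial in the input length, $\log(1/\epsilon)$ and $\log(1/\eta)$.*

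PROOF. (a) We use Sard's theorem as in [23]. Every linear perturbation of $F_{\mu_0}$ attains its minimum in $\Omega$. So $G$ is finite and $\nabla F_{\mu_0}$ maps $\Omega$ onto $\mathbf R^n$. The rational function $\det\nabla^2F_{\mu_0}$ is therefore not identically zero, and it is nonzero almost everywhere. If the constraints are linear, their gradients span $\mathbf R^n$, and the Hessian is positive definite throughout $\Omega$.

(b) Take $\kappa=N^{\lceil C(d)\rceil}$. Let $\mu_0$ be one plus $2(1+R)^d$ times the sum of the moduli of the coefficients of $f_0$. Then

$$G\le1+\sum_{i=1}^m\log\bigl(\sup\nolimits_\Omega s_i/s_i(x^0)\bigr).$$

Both $G$ and $\log\mu_0$ are polynomial in the input length. So is $\log\sigma$, because $H(x^0,y^0)$ is a nonsingular rational matrix of polynomial size. Now apply Theorem 5.4. ∎

**7. Two examples.** We first show that the algorithm of [18] does not extend to convex quartics, however its barrier parameters are chosen. That algorithm minimizes $\Psi(x)$ subject to $Ax=b$ and $x\ge0$. It maintains $x>0$ and $z=\nabla\Psi(x)-A^Ty>0$, with $|x_jz_j-\mu|\le\theta\mu$ for a fixed $\theta<1$. A step to a parameter $\hat\mu\le\mu$ satisfies

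$$z_j\Delta x_j+x_j\Delta z_j=x_jz_j-\hat\mu,\qquad \hat x=x-\Delta x,$$

$$\hat z=z-\Delta z+\nabla\Psi(\hat x)-\nabla\Psi(x)+\nabla^2\Psi(x)\Delta x .$$

PROPOSITION 7.1. *Let $\Psi(x)=(1-x_2)^4/4$, with constraints $x_1+x_2=1$ and $x\ge0$. For any sequence of such steps with $\Psi(x^k)\to0$, we have $\liminf k^8\Psi(x^k)>0$.*

PROOF. Put $\xi=x_1$, and consider an iterate with $\xi\le(1-\theta)/8$. Then $z_1=z_2+\xi^3$ and $z_2\le4\mu$. Hence $(1-\theta)\mu\le\xi z_1\le4\xi\mu+\xi^4$, which gives $\mu\le2\xi^4/(1-\theta)$.

Since $\Delta x_2<x_2$, we have $z_2-\Delta z_2=(\hat\mu+z_2\Delta x_2)/x_2\le6\mu$. Also

$$0<\hat z_2=z_2-\Delta z_2-(\hat\xi-\xi)^2(\hat\xi+2\xi).$$

Thus $(\hat\xi-\xi)^2\le6\xi^3/(1-\theta)$. As $\xi\to0$, the increments of $\xi^{-1/2}$ stay bounded. The claim follows from $\Psi=\xi^4/4$. ∎

The second example shows that Theorem 5.4 fails if $\beta$ is replaced by $1$. As in [11] and [17], one variable oscillates while another supplies the decrease required by the line search.

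PROPOSITION 7.2. *For each integer $\ell\ge2$ there is a separable, strongly convex polynomial $f$ of degree six in two variables, with coefficients of $O(\ell)$ bits, $\min f=0$ and $f(1,1)<1$, that has the following property. Newton's method from $(1,1)$, with the step length $\tau$ of Step* 2, *satisfies $f(x^k)\ge1/8$ for all $k\le2^{\ell-1}$.*

PROOF. Put $t=2^{-\ell}$ and $a=8/(15(2^{\ell+1}-1))$. Let

$$\psi(\xi)=\frac{(1+a)\xi^2}2-\frac{\xi^4}6+\frac{\xi^6}{30},\qquad f(x)=\frac t7\psi(x_1)+\frac{x_2^2}2 .$$

Then $\psi''(\xi)=a+(\xi^2-1)^2$ and $\psi'(1)=2a/t\le64/105$.

At a point $(1,x_2)$ with $\frac12\le x_2\le1$, we have $\Delta=(-2/t,\,-x_2)$ and $\lambda^2=\frac27\psi'(1)+x_2^2$. Since $\psi(3)-\psi(1)>14$, the length $2t$ increases $f$. By convexity, so does every greater length. The length $t$ leads to $(-1,(1-t)x_2)$ and decreases $f$ by at least $\frac78tx_2^2$. This is at least $t\lambda^2/2$, because $\frac38x_2^2\ge\frac3{32}>\frac17\psi'(1)$. Hence $\tau=t$.

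By symmetry and induction, $x^k=((-1)^k,(1-t)^k)$ for $k\le2^{\ell-1}$, and the second coordinate is at least $\frac12$ in this range. ∎

For this polynomial $\log\sigma=O(\ell)$. By Corollary 5.5, the randomized method reaches accuracy $\epsilon$ on it in $O(\log\ell+\log(1/\epsilon)+\log(1/\eta))$ steps, with probability at least $1-\eta$.

**8. Remarks.** It is natural to try $\log\det\nabla^2f$ as a simpler potential. It does not detect the growth of curvature along a line. The polynomial

$$\tfrac12x_1^2+\tfrac1{12}x_1^4+\tfrac12x_2^2+\tfrac12x_1^2(x_2+x_2^4)+x_2^4+x_2^8$$

is convex, since its second derivatives satisfy $f_{11}>x_1^2$, $f_{22}\ge(1+4x_2^3)^2$ and $f_{12}=x_1(1+4x_2^3)$. On the line $x_2=0$, the curvature $f_{11}$ is unbounded, but the Hessian determinant equals $1$. This is why the potential uses the whole local model.

Theorem 5.4 is a statement about the classical method of [7], and we claim no advantage in running time over cutting plane methods. It counts Newton steps in exact arithmetic. The constant $C(d)$ produced by the proof grows faster than exponentially in $d$, because of the scales chosen in part (iii) of Proposition 4.4. We do not know whether the bound can be made polynomial in $d$, or whether convexity on the feasible set alone would suffice.
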